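\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\tr}{\mathrm{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{{\Large\bf The subsampled double bootstrap for quantile regression\\
needs subsets much larger than $\sqrt{nd}$}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent Abstract: The subsampled double bootstrap (SDB) and the bag of little
bootstraps (BLB) assess an estimator based on $n$ observations by reweighting
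subsets of size $b$. The usual choice $b=n^\gamma$ takes no account of the number
$d$ of parameters. We show that in quantile regression it has to. For Gaussian
covariates of growing dimension and any error density that is positive and
continuous at the quantile, the SDB is consistent if and only if
$b/\sqrt{nd}\to\infty$, within the range of subset sizes for which it was designed.
We also find its exact error. The SDB distribution is asymptotically normal but
too wide, by an explicit factor that depends only on $b/\sqrt{nd}$ and the quantile
level. Below the threshold this factor grows like $(\sqrt{nd}/b)^{1/3}$. For median
regression with $n=10^5$, $d=100$ and $b=n^{0.7}$ it equals $1.59$. The total
variance reported by BLB is that of the SDB with subsets of size $\sqrt2\,b$. These
results follow from an exact asymptotic formula for the distance between two
slightly reweighted quantile regression fits.

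\medskip
\noindent Keywords: Big data, Growing dimension, Quantile regression, Resampling,
Subset size

\section{Introduction}

Massive data sets are often wide as well as long, and regressions with hundreds of
covariates are now routine. Standard errors for such fits are expensive. The
bootstrap of Efron (1979) refits the model many times, each time on a constant
fraction of the observations. The cost is hard to avoid in quantile regression
(Koenker and Bassett, 1978), where resampling is popular because the asymptotic
variance involves an unknown density.

Kleiner, Talwalkar, Sarkar and Jordan (2014) reduced this cost with the bag of
little bootstraps (BLB). They draw a few subsets of size $b$ and attach to each one
many vectors of multinomial weights that sum to $n$. Sengupta, Volgushev and Shao
(2016) proposed the subsampled double bootstrap (SDB), which draws many subsets,
reweights each of them once, and pools the results. Neither method needs a
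rescaling, and both are used with $b=n^\gamma$ for some $\gamma\in[1/2,1)$.

The existing theory gives no reason to let $b$ depend on the size of the model. Both
papers state consistency for Hadamard differentiable functionals of fixed dimension
whenever $b\to\infty$. Lam (2022) builds on the same empirical process results, and
Ma, Leng and Wang (2023) choose the tuning parameters from expansions for smooth
statistics. These arguments linearize the estimator between the subset and its
resample. This requires the subset's criterion to be smooth on the scale of the
full-sample error, which is much finer than the scale of the subset's own error.

The simulations of Sengupta et al.\ (2016) include a least squares regression with
$d=100$ covariates and, separately, a sample median. It is natural to combine the
two examples. How large must the subsets be when the estimator is both nonsmooth and
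of high dimension, and what does the SDB estimate when they are too small?

We answer both questions for quantile regression with Gaussian covariates. The
critical subset size is $\sqrt{nd}$. Much larger subsets give a consistent SDB. At
and below this size, the SDB distribution is still asymptotically normal, but its
scale is inflated by a factor that we compute exactly. With $b=n^{0.6}$, consistency
is lost as soon as $d$ is of order $n^{0.2}$. The formula also separates SDB from
BLB, a comparison that Sengupta et al.\ (2016) left open. They expected it to require
higher order theory, but here the two methods differ at first order.

For the full bootstrap in quantile regression of growing dimension, sufficient
conditions for validity were given by Belloni, Chernozhukov, Chetverikov and
Fern\'andez-Val (2019) and by Pan and Zhou (2021). Square-root conditions on a subset
size appear in divide-and-conquer quantile regression (Volgushev, Chao and Cheng,
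2019; Chen, Liu and Zhang, 2019). There they control the bias of an average, whereas
in our model the estimation error is symmetric. Exact descriptions of resampling are
available when $d$ is proportional to the sample size and the weights change by
amounts of order one; see El Karoui and Purdom (2018), Clart\'e et al.\ (2024) and
Bellec and Koriyama (2024). The last paper is the closest to ours. It derives a fixed
point equation for the correlation of two fits with a twice differentiable loss.
These results do not reach the present problem, in which the loss has a kink, $d/b$
tends to zero, and the correlation of the two fits tends to one.

Section 2 describes the model and the inflation factor, and Section 3 states the main
theorems. Section 4 compares SDB with BLB and subsampling. Section 5 discusses what
remains open, and the Appendix contains the proofs.

\section{SDB for quantile regression}

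We observe an i.i.d.\ sample $\Xc_n=\{(x_i,y_i)\}_{i=1}^n$ from the following model,
in which $\tau\in(0,1)$ and $f$ are fixed while $d$, $\beta$ and $\Sigma$ may depend
on $n$.
\begin{enumerate}
\item[(M)] $y_i=x_i'\beta+e_i$, where $x_i\sim N(0,\Sigma)$ in $\R^d$ and $\Sigma$
is invertible. The error $e_i$ is independent of $x_i$, satisfies
$P(e_i\le0)=\tau$, and has a density $f$ that is positive and continuous at $0$.
\end{enumerate}
No moments of $e_i$ are needed. Write $\rho(u)=u(\tau-1\{u<0\})$,
$\|u\|_\Sigma^2=u'\Sigma u$ and $\omega^2=\tau(1-\tau)/f(0)^2$. The estimator
$\hat\beta_n$ minimizes $\sum_{i=1}^n\rho(y_i-x_i'\beta)$.

One iteration of the SDB draws $b$ observations without replacement and computes
their fit $\hat\beta_b$. It then draws
$W\sim\text{Multinomial}_b(n,1/b,\ldots,1/b)$ and computes the fit $\hat\beta_b^*$ of
the same observations with weights $W$. [All these minimizers are unique with
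probability tending to one, so the treatment of ties does not matter.] For a
deterministic contrast $\mu\in\R^d$, scaled so that $\mu'\Sigma^{-1}\mu=1$, the root
and its SDB version are
\[
T_n=\sqrt n\,\mu'(\hat\beta_n-\beta),\qquad
T_n^*=\sqrt n\,\mu'(\hat\beta_b^*-\hat\beta_b).
\]
The scaling of $\mu$ has no effect on confidence intervals. We call the SDB
\emph{consistent} if $\sup_x|P(T_n^*\le x\mid\Xc_n)-P(T_n\le x)|\to0$ in probability.

A rough count explains the role of $\sqrt{nd}$. The resample should move the fit by
about $\sqrt{d/n}$. The subset's criterion is piecewise linear, and its curvature at
this scale comes from the residuals that change sign. There are about $b\sqrt{d/n}$
of them. To imitate a quadratic form in $d$ variables, this number should be much
larger than $d$. The relevant parameter is therefore
\[
\ell_n=\sqrt{\tau(1-\tau)}\;\frac{b}{\sqrt{nd}}.
\]

Let $Z$ be standard normal. For $\ell>0$, define $s(\ell)>0$ and the \emph{inflation
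factor} $A(\ell)$ by
\begin{equation}\label{eq:A}
\int_0^1\E\big(s(\ell)|Z|-x\big)_+^2\,dx=\ell^2,\qquad
A(\ell)=\frac{s(\ell)}{\ell}.
\end{equation}
The function $s$ increases continuously from $0$ to $\infty$. Since
$A^{-2}=\int_0^1\E(|Z|-x/s)_+^2dx$, the function $A$ decreases strictly from $\infty$
to $1$. For $y\ge0$,
\[
\int_0^1(y-x)_+^2dx=\tfrac13\{y^3-(y-1)_+^3\}
=y^2-y+\tfrac13-\tfrac13(1-y)_+^3 .
\]
Together with $\E|Z|=\sqrt{2/\pi}$ and $\E|Z|^3=\sqrt{8/\pi}$, this gives
\begin{equation}\label{eq:Alim}
A(\ell)\sim\Big(\frac{9\pi}{8}\Big)^{1/6}\ell^{-1/3}\quad(\ell\to0),\qquad
A(\ell)=1+\frac{1}{\sqrt{2\pi}\,\ell}+O(\ell^{-2})\quad(\ell\to\infty).
\end{equation}

\section{Theory for growing dimension}

We consider the following range of dimensions and subset sizes.
\begin{enumerate}
\item[(B)] $d\to\infty$, \ $b\ge\sqrt n$, \ $d\log n=o(b)$ \ and \ $b\log n=o(n)$.
\end{enumerate}
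This allows $b=n^\gamma$ for every $\gamma\in[1/2,1)$. The dimension may grow
arbitrarily slowly, or almost as fast as $b$.

\begin{theorem}\label{th:sdb}
Assume (M) and (B), and put $A_n=A(\ell_n)$.
\begin{enumerate}
\item[(i)] In probability,
\[
\sqrt{n/d}\;\|\hat\beta_n-\beta\|_\Sigma\to\omega,\qquad
A_n^{-1}\sqrt{n/d}\;\|\hat\beta_b^*-\hat\beta_b\|_\Sigma\to\omega .
\]
\item[(ii)] $T_n$ converges in distribution to $N(0,\omega^2)$, whereas
\[
\sup_x\Big|P(T_n^*\le x\mid\Xc_n)-\Phi\Big(\frac{x}{A_n\omega}\Big)\Big|\to0
\quad\text{in probability.}
\]
\end{enumerate}
In particular, the SDB is consistent if and only if $b/\sqrt{nd}\to\infty$.
\end{theorem}

The proof is in Section \ref{sec:p2}. The theorem says that SDB confidence intervals
are $A_n$ times too long. The factor depends on neither $f$ nor $\Sigma$, and the
threshold has no logarithmic correction. If $b=n^\gamma$ and $d=n^{\gamma'}$ with
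$0<\gamma'<\gamma$, then the SDB is consistent exactly when $\gamma'<2\gamma-1$.
For larger $\gamma'$ its intervals are too long by a factor of order
$n^{(1+\gamma'-2\gamma)/6}$. By part (i), the quantiles of the quadratic root
$n\|\hat\beta_n-\beta\|_\Sigma^2$ are overestimated by the factor $A_n^2$.

Theorem \ref{th:sdb} rests on a general result about reweighting. Given $b$
observations from (M) and weights $w\in[0,\infty)^b$, let $\hat\beta(w)$ minimize
$\sum_{i=1}^bw_i\rho(y_i-x_i'\beta)$.

\begin{theorem}\label{th:main}
Assume (M), $d\to\infty$ and $d\log b=o(b)$. Let $w^0,w^1$ be deterministic weight
vectors with equal sums, and put $\ell^2=\tau(1-\tau)\|w^1-w^0\|^2/d$. Suppose that
\[
\liminf\|w^1-w^0\|>0\qquad\text{and}\qquad
\max_{i\le b,\;k\in\{0,1\}}|w_i^k-1|=o(1\wedge\ell).
\]
Then
\[
\|\hat\beta(w^1)-\hat\beta(w^0)\|_\Sigma=(1+o_P(1))\,\frac{d}{b\,f(0)}\;s(\ell).
\]
\end{theorem}

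The usual linear approximation would give $\ell$ in place of $s(\ell)$. It is
accurate only when $\ell\to\infty$. For small $\ell$ the displacement is
proportional to the power $2/3$ of the change in the weights.

The proof [Section \ref{sec:p1}] starts from the exact joint law of the first fit,
its residuals, its dual variables and the design. This extends the change of
variables behind the finite-sample density of Koenker and Bassett (1978). Given the
first fit, all but one column of the design is Gaussian, apart from a determinant
factor of polynomial size. Gordon's inequality then locates the second fit. The idea
of conditioning on one solution before applying a Gaussian comparison was used by
Celentano and Montanari (2021), and in combination with the Kac--Rice formula by
Celentano, Fan and Mei (2023). The extra difficulty here is that the displacement is
of smaller order than the error of either fit. Moreover, the leading terms of the
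comparison cancel when $\ell\to0$.

\section{Comparison of SDB, BLB, and subsampling}

Fix integers $S,R\ge2$. Let $\hat C_{\rm SDB}$ be the sample covariance matrix of the
vectors $\sqrt n(\hat\beta_b^*-\hat\beta_b)$ from $S$ iterations of the SDB. For BLB,
take $S$ subsets and $R$ resamples of each. Compute the sample covariance matrix of
these vectors within each subset, and let $\hat C_{\rm BLB}$ be the average. Both
matrices are meant to estimate $\omega^2\Sigma^{-1}$.

\begin{corollary}\label{cor:blb}
Under (M) and (B),
\[
\frac{\tr(\Sigma\hat C_{\rm SDB})}{d\,\omega^2}=(1+o_P(1))A(\ell_n)^2,\qquad
\frac{\tr(\Sigma\hat C_{\rm BLB})}{d\,\omega^2}=(1+o_P(1))A(\sqrt2\,\ell_n)^2 .
\]
\end{corollary}

The two methods thus have the same threshold, but BLB behaves like the SDB with
subsets of size $\sqrt2\,b$. The resamples of one subset share part of their
displacement from $\hat\beta_b$. Centering within the subset removes that part, and
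the SDB cannot do this with a single resample.

Table \ref{tab} evaluates \eqref{eq:A} at the values of $n$, $d$ and $b$ in the
linear regression study of Sengupta et al.\ (2016). The entries are values of the
asymptotic formula and are not simulation results. For median regression,
$A_n\le1.1$ requires $b$ of about $7.6\sqrt{nd}$, which in this setting is about
$24{,}000$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$b$ & $b/\sqrt{nd}$ & SDB: $A(\ell_n)$ & BLB: $A(\sqrt2\,\ell_n)$\\
\hline
$n^{0.6}$ & 0.32 & 2.28 & 2.04\\
$n^{0.7}$ & 1.00 & 1.59 & 1.45\\
$n^{0.8}$ & 3.16 & 1.22 & 1.16\\
\hline
\end{tabular}
\caption{Inflation of the root mean square standard error in median regression with
$n=10^5$ and $d=100$.}
\label{tab}
\end{table}

\begin{remark}
The factor $A_n$ is a known function of $n$, $b$, $d$ and $\tau$. By Theorem
\ref{th:sdb}, dividing the SDB roots by $A_n$ restores consistency on the whole range
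(B) at no computational cost. This correction relies on (M).
\end{remark}

\begin{remark}\label{rem:sub}
Ordinary subsampling (Politis and Romano, 1994) uses the root
$\sqrt b\,\mu'(\hat\beta_b-\hat\beta_n)$. It is consistent on the whole range (B)
[see Section \ref{sec:p2}]. The small subsets therefore contain enough information.
The failure is caused by the resamples of nominal size $n$, which are what allow SDB
and BLB to avoid rescaling.
\end{remark}

\section{Discussion}

For quantile regression, the subset size of SDB and BLB should be chosen relative to
$\sqrt{nd}$. A subset that is too small is easy to overlook, since the SDB roots still
look normal and more iterations do not reduce the error. Quantiles far from the
median need larger subsets, because $\ell_n$ contains the factor
$\sqrt{\tau(1-\tau)}$.

Our proofs need centered Gaussian covariates and errors independent of them. In
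particular, the model has no intercept. We expect the threshold to hold for much more
general designs, possibly with a different function $A$, but we have not proved this.
Fixed $d$ and subsets much smaller than $\sqrt n$ are not covered. The time series
version of the SDB also remains to be studied.

\section{Appendix: Proofs of theoretical results}

\subsection{Preliminaries}

By equivariance we take $\Sigma=I_d$ and the true coefficient equal to $0$, and we
use $\beta$ as a free variable. Put $f_0=f(0)$, $J=[\tau-1,\tau]$ and
$\psi(u)=\tau-1\{u<0\}$, so that $\rho(u)=\max_{v\in J}vu$. Let $\varphi$ be the
standard normal density. The letter $C$ denotes constants that do not depend on the
sample size.

We use the following convention when conditioning. If countably many quantities are
$o_P(1)$, there are events of probability tending to one on which each of them is
eventually bounded by a deterministic null sequence. We restrict the conditioning
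variables to such events and then treat them as deterministic.

We need the comparison inequality of Gordon (1985), in the form given by
Thrampoulidis, Oymak and Hassibi (2015). Let the matrix $G$ and the vectors
$\bar g,\tilde g$ have independent standard normal entries. For compact sets
$\mathcal S,\mathcal Y$ and a continuous function $\Psi$, put
\[
\mathsf P=\min_{x\in\mathcal S}\max_{y\in\mathcal Y}\{y'Gx+\Psi(x,y)\},\quad
\mathsf P_0=\min_{x\in\mathcal S}\max_{y\in\mathcal Y}
\{\|x\|\bar g'y-\|y\|\tilde g'x+\Psi(x,y)\}.
\]
Then, for every real $u$,
\begin{equation}\label{eq:gordon}
P(\mathsf P<u)\le2P(\mathsf P_0\le u),\qquad
P(\mathsf P>u)\le2P(\mathsf P_0\ge u).
\end{equation}
The second inequality requires convex sets and a convex-concave $\Psi$. The first
remains true if the minimum runs over a compact set of pairs $(t,x)$, where the scalar
$t$ enters only through $\Psi$. To see this, apply it to the vector $(\eta t,x)$ and
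let $\eta\downarrow0$.

The first lemma replaces most observations by a Gaussian linear term. For a sample of
size $b$ and $p\in[0,\infty)^b$, define
\begin{gather*}
\eps=(d\log b/b)^{1/4},\qquad I=\{i\le b:|e_i|\le\eps\},\\
H_p(\beta)=\sum_{i\in I}p_i\{\rho(e_i-x_i'\beta)-\rho(e_i)\},\qquad
\zeta_p=\sum_{i\notin I}p_i\psi(e_i)x_i .
\end{gather*}

\begin{lemma}\label{lem}
Assume (M), $d\to\infty$ and $d\log b=o(b)$.
\begin{enumerate}
\item[(i)] For fixed $M$ and deterministic nonzero $p\in[0,\infty)^b$,
\[
\sup_{\|\beta\|\le M\sqrt{d/b}}
\Big|H_p(\beta)-\tfrac12f_0\|\beta\|^2\sum_{i=1}^bp_i\Big|=o_P(\|p\|d/\sqrt b).
\]
\item[(ii)] Let $w$ be deterministic with $\max_i|w_i-1|\to0$. With probability
tending to one, $\hat\beta(w)$ is unique and is the unique minimizer of
$H_w(\beta)-\zeta_w'\beta$. Moreover,
$\|\hat\beta(w)\|=(\omega+o_P(1))\sqrt{d/b}$.
\end{enumerate}
\end{lemma}

\begin{proof}
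(i) The $i$th term of $H_p$ is a 1-Lipschitz function of
$p_i1\{i\in I\}x_i'\beta$ that vanishes at zero. Symmetrization and the contraction
principle [Ledoux and Talagrand (1991), Theorem 4.12] give
\[
\E\sup|H_p-\E H_p|\le4M\sqrt{d/b}\;\|p\|\sqrt{d\,P(|e_1|\le\eps)}
=o(\|p\|d/\sqrt b).
\]
Since $x_i$ is centered, adding $\psi(e_i)x_i'\beta$ inside the braces does not change
$\E H_p$. The function $\rho(e-y)-\rho(e)+\psi(e)y$ equals $|y-e|$ for $e$ between
$0$ and $y$, and vanishes otherwise. Its integral over $|e|\le\eps$ is
$\{y^2-(|y|-\eps)_+^2\}/2$. Now $f=f_0+o(1)$ on $[-\eps,\eps]$ and
$\|\beta\|=o(\eps)$. Hence $\E H_p(\beta)=(1+o(1))f_0\|\beta\|^2\sum_ip_i/2$
uniformly, and (i) follows from $\sum_ip_i\le\sqrt b\|p\|$.

(ii) Given the errors and $(x_i)_{i\in I}$, we have $\zeta_w\sim N(0,V_wI_d)$, where
$V_w=\sum_{i\notin I}w_i^2\psi(e_i)^2=(1+o_P(1))\tau(1-\tau)b$. By (i), the convex
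function $H_w(\beta)-\zeta_w'\beta$ is within $o_P(d)$ of
$bf_0\|\beta\|^2/2-\zeta_w'\beta$ on each ball of radius $M\sqrt{d/b}$. So with
probability tending to one it has a minimizer $\tilde\beta$, and
\[
\|\tilde\beta-\zeta_w/(bf_0)\|=o_P(\sqrt{d/b}),\qquad
\|\tilde\beta\|=(\omega+o_P(1))\sqrt{d/b}.
\]
The minimizer is almost surely unique, because $\zeta_w$ has a density and the convex
conjugate of $H_w$ has at most one subgradient at almost every point.

Now condition also on $\zeta_w$, which fixes $\tilde\beta$. For $i\notin I$, the vector
$x_i$ is then Gaussian with mean $w_i\psi(e_i)\zeta_w/V_w$ and covariance at most
$I_d$. Thus $\max_{i\notin I}|x_i'\tilde\beta|=O_P(\sqrt{d\log b/b})=O_P(\eps^2)$.
When this maximum is below $\eps$, the original criterion and
$H_w(\beta)-\zeta_w'\beta$ differ by a constant near $\tilde\beta$. By convexity,
$\tilde\beta$ is then the unique minimizer of both.
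\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{sec:p1}

Put $\delta=w^1-w^0$, $h=d/(bf_0)$, $s_*=s(\ell)$ and
\[
Q(s,c)=\int_0^1\E(sZ-cx)_+^2\,dx,\qquad\text{so that}\quad 2Q(s_*,1)=\ell^2.
\]
The assumptions give $\ell\ge1/(C\sqrt d)$ and $\ell=o(\sqrt{b/d})$. By
\eqref{eq:Alim} we have $1\le s_*/\ell\le Cd^{1/6}$ and
\begin{equation}\label{eq:rates}
\ell^2\asymp s_*^2(1\wedge s_*),\quad d(1\wedge s_*)\to\infty,\quad
s_*^2\sqrt{d\log d}=o(d\ell^2),\quad hs_*=o(\eps).
\end{equation}
By passing to a subsequence we may assume that $s_*$ converges in $[0,\infty]$. Then
\[
q(\varrho,c)=\lim\frac{Q(\varrho s_*,c)}{Q(s_*,1)}
\]
exists for $\varrho\ge0$ and $c>0$. It equals $\varrho^3/c$ if $s_*\to0$ and
$\varrho^2$ if $s_*\to\infty$. In every case $q$ is continuous, strictly increasing
in $\varrho$ and nonincreasing in $c$, with $q(1,1)=1$.

\medskip\noindent\textit{Step 1: Reduction to the observations in $I$.}
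Condition on $I$ and $(e_i)_{i\notin I}$. Let $m=|I|$, and let $X$ be the $m\times d$
standard Gaussian matrix with rows $x_i'$, $i\in I$. The errors $e=(e_i)_{i\in I}$ are
i.i.d.\ with density $f_\eps=f1_{[-\eps,\eps]}/P(|e_1|\le\eps)$. We can write
\[
\zeta_{w^0}=\zeta,\qquad \zeta_{w^1}=(1+\kappa)(\zeta+\sqrt U\,\tilde\zeta),
\]
where $\zeta\sim N(0,VI_d)$, $\tilde\zeta\sim N(0,I_d)$, $X$ and $e$ are independent,
and
\begin{gather*}
V=\sum_{i\notin I}(w_i^0)^2\psi(e_i)^2,\qquad
\kappa V=\sum_{i\notin I}w_i^0\delta_i\psi(e_i)^2,\\
(1+\kappa)^2U=\sum_{i\notin I}\delta_i^2\psi(e_i)^2-\kappa^2V.
\end{gather*}
Since $\sum_i\delta_i=0$, the mean of $\kappa V$ is a bounded multiple of
$\sum_i(w_i^0-1)\delta_i=o(\sqrt b\|\delta\|)$. Its variance is $O(\|\delta\|^2)$.
Also $\max_i|\delta_i|=o(\|\delta\|)$. The inequalities of Chebyshev and Markov show
that, in probability,
\begin{equation}\label{eq:step1}
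\begin{gathered}
m\sim2f_0\eps b,\qquad V\sim\tau(1-\tau)b,\qquad U\sim d\ell^2,\\
\kappa=o(\|\delta\|/\sqrt b),\qquad \sum_{i\in I}\delta_i^2=o(d\ell^2).
\end{gathered}
\end{equation}
In particular $d=o(m)$ and $m=o(V)$. Put $w=w^1/(1+\kappa)$, which still satisfies
$\max_i|w_i-1|=o(1\wedge\ell)$. By Lemma \ref{lem} we may replace the two fits by
\[
\hat\beta^0=\arg\min\{H_{w^0}(\beta)-\zeta'\beta\},\qquad
\hat\beta^1=\arg\min\{H_w(\beta)-(\zeta+\sqrt U\tilde\zeta)'\beta\}.
\]
The norm $\sigma=\|\hat\beta^0\|$ is $(\omega+o_P(1))\sqrt{d/b}=o_P(\eps)$.

\medskip\noindent\textit{Step 2: The exact law given the first fit.}
Whenever $\hat\beta^0$ exists, it is almost surely a nondegenerate vertex of a linear
program. That is, the residual vector $r=e-X\hat\beta^0$ vanishes exactly on a set
$B\subset I$ of size $d$, and there is a unique $v\in\R^I$ with
\[
X'v+\zeta=0,\qquad v_i=w_i^0\psi(r_i)\ \ (i\notin B),\qquad
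v_i\in\mathrm{int}(w_i^0J)\ \ (i\in B).
\]
Conversely, these conditions make $\hat\beta^0$ the unique minimizer. Here and below
$i\notin B$ means $i\in I\setminus B$, and a subscript $B$ selects coordinates or rows.

For fixed $X$ and $B$, consider the map
\[
(\beta,r_{I\setminus B},v_B)\mapsto(e,\zeta)=(X\beta+r,\,-X'v).
\]
It is injective, and different sets $B$ have disjoint images. The vector $e$ does not
depend on $v_B$, and $\zeta$ is locally constant in $(\beta,r)$. Each of the two
resulting blocks has Jacobian $|\det X_B|$. Hence the joint density of
$(X,\hat\beta^0,B,r_{I\setminus B},v_B)$ is proportional to
\begin{equation}\label{eq:joint}
\det(X_B)^2\exp\Big(-\frac{\|X\|_F^2}2-\frac{\|X'v\|^2}{2V}\Big)
\prod_{i\in I}f_\eps(r_i+x_i'\beta).
\end{equation}

Condition on $\hat\beta^0$ and $B$, and rotate $\R^d$ so that
$\hat\beta^0=(\sigma,0,\ldots,0)'$. Write $X=(z,\tilde X)$, where $z$ is the first
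column, and put $\Xi=(r,v,z)$. Let $\mathcal N$ be the law under which the $d-1$
columns of $\tilde X$ are independent $N(0,K)$ vectors, where
\[
K=\Big(I_m+\frac{vv'}V\Big)^{-1}=I_m-\frac{vv'}{V+\|v\|^2}.
\]
By \eqref{eq:joint}, the law of $\tilde X$ given $\Xi$ has a density proportional to
$\det(X_B)^2$ with respect to $\mathcal N$.

Let $K_B$ be the $B\times B$ block of $K$. Apply Gram--Schmidt orthogonalization to the
columns of $K_B^{-1/2}X_B$. This shows that, under $\mathcal N$, $\det(X_B)^2$ is
distributed as $D\prod_{j=1}^{d-1}\chi_j^2$ with independent chi-square variables,
where
\[
D=\det(K_B)\,z_B'K_B^{-1}z_B\in\big[\tfrac12\|z_B\|^2,\|z_B\|^2\big].
\]
The normalized density therefore has second moment
$\prod_{j<d}(1+2/j)=d(d+1)/2\le d^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:transfer}
P(E\mid\Xi)\le d\,\mathcal N(E)^{1/2}
\end{equation}
for every event $E$. The event may also involve $\tilde\zeta$, which is independent
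and standard Gaussian under both laws.

\medskip\noindent\textit{Step 3: The law of $\Xi$ is contiguous to a product law.}
Integrating $\tilde X$ out of \eqref{eq:joint} shows that the density of $\Xi$ is
proportional to
\[
D\,(V+\|v\|^2)^{-(d-1)/2}\exp\Big(-\frac{(v'z)^2}{2V}\Big)
\prod_{i\in I}\varphi(z_i)f_\eps(r_i+\sigma z_i).
\]
Introduce a variable $\lambda$ that, given $\Xi$, has the gamma law with shape
$(d-1)/2$ and rate $V+\|v\|^2$. Then $\lambda=O_P(d/b)=o_P(1)$. Conditioning on
$\lambda$ replaces the factor $(V+\|v\|^2)^{-(d-1)/2}$ by $e^{-\lambda\|v\|^2}$.

For $|\theta|\le1$, let $\nu_\theta$ be the product law with density proportional to
\[
\prod_{i\in I}\varphi(z_i)f_\eps(r_i+\sigma z_i)\,e^{-\lambda v_i^2-\theta v_iz_i}.
\]
Its $i$th coordinate is $(v_i,z_i)$ for $i\in B$, and $(r_i,z_i)$ otherwise. Under
$\nu_\theta$, the mean and variance of $v'z$ are $O(m)=o(V)$, uniformly in $\theta$.
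By the intermediate value theorem, there is a $\theta=o(1)$ for which this mean equals
$\theta V$. Call the corresponding law $\nu$. The density of $\Xi$ with respect to
$\nu$ is proportional to
\begin{equation}\label{eq:lr}
\frac Dd\exp\Big(-\frac{(v'z-\theta V)^2}{2V}\Big).
\end{equation}

From now on we measure residuals in units of $h$, and write $r$ for $r/h$. Under
$\nu$, let $\pi_i$ be the density of $(v_i,z_i)$ on $w_i^0J\times\R$ for $i\in B$. For
$i\notin B$, let $(d/m)\pi_i$ be the density of $(r_i,z_i)$ on $\R^2$. We have
$hf_\eps\sim d/m$ uniformly on $[-\eps,\eps]$, and $\sigma+hs_*=o(\eps)$. Therefore,
for every fixed $M$ and uniformly in $i$,
\begin{equation}\label{eq:dens}
\pi_i\le C\varphi(z)e^{|z|},\qquad
\pi_i/\varphi(z)\to1\ \text{ uniformly on }\{|z|\le M,\ |r|\le Ms_*\}.
\end{equation}
It follows that $\|z_B\|^2/d\to1$ in $L^2(\nu)$. The exponential in \eqref{eq:lr} is at
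most one and tends to one in $\nu$-probability. So \eqref{eq:lr} is bounded in
$L^2(\nu)$, and its mean is bounded away from zero. Consequently, events whose
$\nu$-probability tends to zero also have vanishing probability under the true law. In
particular, $\|z_B\|^2=(1+o_P(1))d$.

\medskip\noindent\textit{Step 4: The second fit as a min-max problem.}
Put $\Uc_i=w_iJ-v_i$ and $\Uc=\prod_{i\in I}\Uc_i$. Let $a_i=0$ for $i\in B$, and
\[
a_i=\Big(\frac{w_i}{w_i^0}-1\Big)v_i=\frac{\delta_i/w_i^0-\kappa}{1+\kappa}\,v_i
\qquad(i\notin B).
\]
Then $w_i\rho(r_i)=(v_i+a_i)r_i$ for all $i\in I$. We use this identity, the
homogeneity of $\rho$, and $\zeta=-X'v$. They show that $(\hat\beta^1-\hat\beta^0)/h$
minimizes the convex function
\begin{equation}\label{eq:L}
L(\Delta)=\max_{u\in\Uc}\{(u-a)'r-u'X\Delta\}-\sqrt U\,\tilde\zeta'\Delta .
\end{equation}
We must show that this minimizer has norm $(1+o_P(1))s_*$.

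The vector $a$ is small in the following sense:
\begin{equation}\label{eq:a}
\max_i|a_i|=o(1\wedge\ell),\qquad\|a\|^2=o(d\ell^2),\qquad a'z=o_P(d\ell).
\end{equation}
The first two bounds follow from \eqref{eq:step1} and the assumption on the weights.
For the third, let $p$ be the positive or the negative part of $\delta$. The number
$-\sigma\sum_{i\in I}p_iv_iz_i/w_i^0$ is a subgradient at $t=1$ of the convex function
$t\mapsto H_p(t\hat\beta^0)$. By Lemma \ref{lem}(i), on $[0,2]$ this function is within
$o_P(\|p\|d/\sqrt b)$ of $f_0\sigma^2t^2\sum_ip_i/2$, and
$\sigma^2\sum_ip_i=O_P(\|p\|d/\sqrt b)$. Comparing difference quotients shows that the
subgradient equals $f_0\sigma^2\sum_ip_i+o_P(\|p\|d/\sqrt b)$. The two parts of
$\delta$ have equal sums, so
\[
\sum_{i\in I}\delta_iv_iz_i/w_i^0=o_P(\sqrt d\|\delta\|)=o_P(d\ell).
\]
Moreover, $|\kappa v'z|\le|\kappa|\|\zeta\|=o_P(d\ell)$. The indices in $B$ contribute
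at most $o(\ell)\sqrt d\|z_B\|=o_P(d\ell)$ to these two sums. This proves
\eqref{eq:a}.

Now condition on $\Xi$ and on the first coordinate $\tilde\zeta_1$, which we may assume
satisfies $|\tilde\zeta_1|\le\sqrt{\log d}$. Write $\Delta=(t,\Delta_\perp)$ and
$s=\|\Delta_\perp\|$. Under $\mathcal N$, the random part of \eqref{eq:L} has the form
$y'G\Delta_\perp$, where $y=(K^{1/2}u,\sqrt U)$ and $G$ is standard Gaussian. With
$\bar g=(g,g_0)$, the comparison function in \eqref{eq:gordon} is
\[
L_0(\Delta)=\max_{u\in\Uc}\big\{(u-a)'r+u'(sK^{1/2}g-tz)
-\|y\|\,\tilde g'\Delta_\perp\big\}+\sqrt U(sg_0-t\tilde\zeta_1).
\]
We have $\tilde g'\Delta_\perp\le s\|\tilde g\|$ and
$s\|\tilde g\|\|y\|=\inf_{c>0}\{c\|y\|^2+s^2\|\tilde g\|^2/c\}/2$. Thus
\begin{equation}\label{eq:L0}
L_0(\Delta)\ge\sup_{c>0}\Ec(t,s,c),\qquad
\text{with equality if }\Delta_\perp=s\tilde g/\|\tilde g\|,
\end{equation}
where
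\begin{align*}
\Ec(t,s,c)&=\max_{u\in\Uc}F(u)-\frac{cU}2-\frac{s^2\|\tilde g\|^2}{2c}
+\sqrt U(sg_0-t\tilde\zeta_1),\\
F(u)&=(u-a)'r+u'(sK^{1/2}g-tz)-\tfrac c2\,u'Ku .
\end{align*}
Below, \emph{with high probability} means with conditional probability
$1-o(d^{-2})$, which is what \eqref{eq:transfer} requires. A term is $o(1)$ with high
probability if it is below each fixed tolerance with high probability.

\medskip\noindent\textit{Step 5: The separable problem.}
Fix $c>0$ and put $\xi=sg-tz$. Replacing $K$ by $I_m$ in $F$ gives
$F_0(u)=(u-a)'r+u'\xi-c\|u\|^2/2$, which can be maximized one coordinate at a time.
For $i\in B$ we complete the square. For $i\notin B$ we write
$u_i=a_i-\sgn(r_i)x$ with $0\le x\le w_i$. The result is
\begin{equation}\label{eq:sep}
\max_\Uc F_0=\frac{\|\xi_B\|^2}{2c}-\frac{Q_1}c+Q_2+a'\xi-\frac c2\|a\|^2,
\end{equation}
where
\begin{align*}
Q_1&=\frac12\sum_{i\in B}\dist(\xi_i,c\,\Uc_i)^2,\\
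Q_2&=\sum_{i\notin B}\int_0^{w_i}
\big(-\sgn(r_i)(\xi_i-ca_i)-|r_i|-cx\big)_+dx .
\end{align*}
The maximizer $u^*$ satisfies
\begin{equation}\label{eq:ustar}
\|u_B^*-\xi_B/c\|^2=2Q_1/c^2,\qquad \sum_{i\notin B}(u_i^*-a_i)^2\le2Q_2/c .
\end{equation}
Let $\varrho=(t^2+s^2)^{1/2}/s_*$. We claim that, with high probability,
\begin{equation}\label{eq:lln}
\sup_{\varrho\le2}\Big|\frac{2Q_k}{d\ell^2}-q(\varrho,c)\Big|=o(1),\qquad k=1,2.
\end{equation}

First fix $(t,s)/s_*\in\R^2$, and let $\Xi$ have law $\nu$, independently of $g$. Both
sums then have independent terms. With $Y_i=1+|g_i|+|z_i|$, the terms of $Q_1$ and
$Q_2$ are bounded, respectively, by
\[
Cs_*^2Y_i^2\,1\{\dist(v_i,\partial(w_i^0J))\le Cs_*Y_i\},\qquad
Cs_*(1\wedge s_*)Y_i^2\,1\{|r_i|\le Cs_*Y_i\}.
\]
By \eqref{eq:dens} and \eqref{eq:rates}, both sums have variance
$O(ds_*^4(1\wedge s_*))=o(d^2\ell^4)$. The same bounds show that the terms with
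$Y_i>M$ contribute at most $\eta_Md\ell^2$ to the means, where $\eta_M\to0$ as
$M\to\infty$. By \eqref{eq:dens}, we may therefore replace $\pi_i$ by $\varphi(z)$ in
the means at a cost $o(d\ell^2)$.

After this replacement, $\xi_i$ is $N(0,\varrho^2s_*^2)$. Integrating a term of $Q_1$
over $v_i$, or a term of $Q_2$ over $r_i$, gives an expression of the same form:
\[
\frac12\sum_\pm\int_0^{1+o(1)}\E\big(\pm\xi_i+o(s_*)-cx\big)_+^2dx
=Q(\varrho s_*,c)+o(\ell^2).
\]
The small terms on the left come from the weights and are uniform in $i$. There are $d$
terms in $Q_1$. There are $m-d\sim m$ terms in $Q_2$, each with the factor $d/m$. Hence
$2Q_k/(d\ell^2)\to q(\varrho,c)$ in probability. By Step 3 this also holds under the
true law of $\Xi$. So the conditional median of $2Q_k/(d\ell^2)$ given $\Xi$ tends to
$q(\varrho,c)$ in probability.

As functions of $g$, both $\sqrt{Q_1}$ and $\sqrt{Q_2}$ are Lipschitz with constant
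$Cs_*$. The first is a multiple of the distance from $\xi_B$ to a box. For the second,
\eqref{eq:ustar} gives $\|\nabla_\xi Q_2\|^2\le2Q_2/c$. By Gaussian concentration,
$\sqrt{Q_k}$ is within $Cs_*\sqrt{\log d}=o(\sqrt d\,\ell)$ of its median with high
probability. This proves the pointwise version of \eqref{eq:lln}.

Finally, $Q_k$ is convex in $(t,s)\in\R^2$. For convex functions, convergence on a
dense set implies uniform convergence on compact sets [Rockafellar (1970), Theorem
10.8]. So finitely many rational points suffice for any given tolerance, and
\eqref{eq:lln} follows. We shall need only rational values of $c$.

\medskip\noindent\textit{Step 6: The remaining terms.}
With high probability,
\[
|g_0|+\frac{|a'g|}{\|a\|}+\frac{|v'g|}{\|v\|}
+\frac{|v_B'g_B|+|z_B'g_B|+\big|\|g_B\|^2-\|\tilde g\|^2\big|}{\sqrt d}
\le C\sqrt{\log d},
\]
where $0/0=0$. Call a term \emph{negligible} if it is $o(d\ell^2+dt^2)$ uniformly on
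$\{\varrho\le2\}$. By \eqref{eq:rates}, \eqref{eq:a} and $\|z_B\|^2\sim d$, the
following terms are negligible:
\[
\|\xi_B\|^2-s^2\|\tilde g\|^2-dt^2,\qquad a'\xi,\qquad\|a\|^2,\qquad
\sqrt U(sg_0-t\tilde\zeta_1).
\]

It remains to compare $F$ with $F_0$. We have $K^{1/2}g=g-\alpha v$ with
$|\alpha|\le|v'g|/V$, so $\alpha^2V=o(\log d)$. Therefore
\[
|F(u)-F_0(u)|\le s^2\alpha^2V+(1+c)(v'u)^2/V .
\]
Since $\|v\|^2=o(V)$,
\[
(v'u)^2/V\le2(v'u^*)^2/V+o(1)\|u-u^*\|^2.
\]
Strong concavity gives $F_0(u)\le F_0(u^*)-c\|u-u^*\|^2/2$ on $\Uc$, which absorbs the
last term. Thus, eventually,
\[
\big|\max_\Uc F-\max_\Uc F_0\big|\le s^2\alpha^2V+2(1+c)(v'u^*)^2/V .
\]
The first term on the right is negligible by \eqref{eq:rates}. For the second,
\eqref{eq:ustar} and \eqref{eq:lln} give
\begin{align*}
(v'u^*)^2&\le C(v_B'\xi_B)^2+C\|v\|^2(\|a\|^2+Q_1+Q_2)\\
&\le C(s_*^2d\log d+d^2t^2+md\ell^2).
\end{align*}
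This is negligible after division by $V$.

We insert these estimates and \eqref{eq:lln} into \eqref{eq:sep}, and recall that
$U\sim d\ell^2$. For fixed $c$, with high probability and uniformly on
$\{\varrho\le2\}$,
\begin{equation}\label{eq:energy}
\frac{2\Ec(t,s,c)}{d\ell^2}
=\Big(\frac1c+o(1)\Big)\frac{t^2}{\ell^2}+\Lambda(\varrho,c)+o(1),
\end{equation}
where
\[
\Lambda(\varrho,c)=\Big(1-\frac1c\Big)q(\varrho,c)-c
=-1+(c-1)\Big(\frac{q(\varrho,c)}c-1\Big).
\]

\medskip\noindent\textit{Step 7: Location of the minimizer.}
Fix $\eta\in(0,1)$, and let
\[
\mathcal S=\{\|\Delta\|\le(1-\eta)s_*\}\cup\{\|\Delta\|=(1+\eta)s_*\}.
\]
Since $q(1-\eta,1)<1<q(1+\eta,1)$, there are rational numbers $c_-<1<c_+$ with
$q(1-\eta,c_-)<c_-$ and $q(1+\eta,c_+)>c_+$. So, for some $\eta'>0$,
\[
\inf_{\varrho\le1-\eta}\Lambda(\varrho,c_-)\ge-1+3\eta',\qquad
\Lambda(1+\eta,c_+)\ge-1+3\eta'.
\]
The first term on the right of \eqref{eq:energy} is nonnegative. By \eqref{eq:L0} and
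the first inequality in \eqref{eq:gordon}, with high probability under $\mathcal N$,
\begin{equation}\label{eq:low}
\min_{\mathcal S}L\ge(-1+2\eta')\,d\ell^2/2 .
\end{equation}

For the upper bound, note that $q(1,c)/c$ is strictly decreasing and equals $1$ at
$c=1$. Hence $\Lambda(1,c)$ has its unique maximum, $-1$, at $c=1$. The function
$\Ec(0,s_*,c)$ is concave in $1/c$, because the expression maximized over $u$ is
jointly concave in $(u,1/c)$. So \eqref{eq:energy}, used at finitely many values of $c$
near $1$, controls the supremum over all $c>0$. It gives
\[
\sup_{c>0}\Ec(0,s_*,c)<(-1+\eta')\,d\ell^2/2
\]
with high probability. We use the equality case of \eqref{eq:L0} and apply the second
inequality in \eqref{eq:gordon} on the convex set $\{t=0,\ \|\Delta_\perp\|\le s_*\}$.
With high probability under $\mathcal N$,
\begin{equation}\label{eq:up}
\min_{\|\Delta\|\le s_*}L\le(-1+\eta')\,d\ell^2/2 .
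\end{equation}

By \eqref{eq:transfer}, both \eqref{eq:low} and \eqref{eq:up} hold with probability
tending to one under the true law. They exclude a minimizer of $L$ in $\mathcal S$.
They also exclude one of norm larger than $(1+\eta)s_*$, because $L$ is convex and the
segment from such a point to the minimizer in \eqref{eq:up} meets $\mathcal S$. Hence
\[
(1-\eta)s_*<\|\hat\beta^1-\hat\beta^0\|/h<(1+\eta)s_*
\]
with probability tending to one. \hfill$\Box$

\subsection{Proofs of Theorem \ref{th:sdb} and Corollary \ref{cor:blb}}\label{sec:p2}

\textit{Proof of Theorem \ref{th:sdb}(i).}
The first statement is Lemma \ref{lem}(ii) with sample size $n$. For the second, note
that the subset is unconditionally an i.i.d.\ sample of size $b$, independent of $W$.
Take $w^0=(1,\ldots,1)'$ and $w^1=bW/n$. Then $(n/b)\|w^1-w^0\|^2$ is Pearson's
statistic for $b$ equally likely cells. It has mean $b-1$ and variance at most $2b$, so
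$\|w^1-w^0\|^2=(1+o_P(1))b^2/n$. By Bernstein's inequality and (B),
\[
\max_i|w_i^1-1|=O_P\big(\sqrt{b\log b/n}\big),\qquad
\sqrt{\frac{b\log b}n}=\frac b{\sqrt{nd}}\sqrt{\frac{d\log b}b}=o(1\wedge\ell_n).
\]
Since $b^2\ge n$, Theorem \ref{th:main} applies conditionally on $W$, with
$\ell/\ell_n\to1$. As $s$ increases and $A$ decreases, this implies
$s(\ell)/s(\ell_n)\to1$. Finally, $d\,s(\ell_n)/(bf_0)=A_n\omega\sqrt{d/n}$.

\medskip\noindent\textit{Proof of Theorem \ref{th:sdb}(ii).}
Set $\hat\beta_n$, or $\hat\beta_b^*-\hat\beta_b$, equal to zero when a minimizer that it
involves is not unique. This happens with probability tending to zero. Rotating all
covariates rotates all fits and preserves the law of the data. So both vectors are
spherically symmetric. If $N$ is uniform on the unit sphere, then $\sqrt d\,\mu'N$
converges to $N(0,1)$. By (i), both $T_n$ and $T_n^*/A_n$ therefore converge
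unconditionally to $N(0,\omega^2)$.

For fixed $x$, the probability $P(T_n^*/A_n\le x\mid\Xc_n)$ is a U-statistic of order
$b$ with kernel in $[0,1]$. The variance of such a statistic is at most $b/n$ times
that of its kernel (Hoeffding, 1948). So it converges in probability to
$\Phi(x/\omega)$. By monotonicity and the continuity of $\Phi$, the convergence is
uniform in $x$. Consistency is thus equivalent to $A_n\to1$, that is, to
$\ell_n\to\infty$.

By Lemma \ref{lem}(ii), the same argument applies to $\sqrt b\,\mu'\hat\beta_b$. Since
$\sqrt b\,\mu'\hat\beta_n=o_P(1)$, this also proves Remark \ref{rem:sub}.
\hfill$\Box$

\medskip\noindent\textit{Proof of Corollary \ref{cor:blb}.}
The trace of a sample covariance matrix is half the average squared distance between
distinct sample points.

For BLB, let $w^0,w^1$ be independent copies of $bW/n$. The sum
$\sum_i(w_i^0-1)(w_i^1-1)$ has mean zero and variance at most $b^3/n^2$. Hence
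$\|w^1-w^0\|^2=(2+o_P(1))b^2/n$. By Theorem \ref{th:main},
\[
\frac n2\|\hat\beta(w^1)-\hat\beta(w^0)\|^2
=(1+o_P(1))\,d\,\omega^2A(\sqrt2\,\ell_n)^2,
\]
and we average over finitely many pairs.

For the SDB, let $N_1,N_2$ be the directions of $\hat\beta_b^*-\hat\beta_b$ in two
iterations, with the direction of $0$ taken to be $0$. They are i.i.d.\ given $\Xc_n$.
Spherical symmetry and Hoeffding's bound, applied to each matrix entry, give
\[
\E(N_1'N_2)^2=\E\big\|\E[N_1N_1'\mid\Xc_n]\big\|_F^2\le\frac1d+\frac bn\to0 .
\]
The $S$ vectors are thus asymptotically orthogonal, and Theorem \ref{th:sdb}(i) gives
the result. \hfill$\Box$

\section*{References}
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=1pt}

\item Bellec, P.~C. and T.~Koriyama (2024). Asymptotics of resampling without
replacement in robust and logistic regression. arXiv:2404.02070.

\item Belloni, A., V.~Chernozhukov, D.~Chetverikov, and I.~Fern\'andez-Val (2019).
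Conditional quantile processes based on series or many regressors.
\emph{Journal of Econometrics} 213, 4--29.

\item Celentano, M., Z.~Fan, and S.~Mei (2023). Local convexity of the TAP free energy
and AMP convergence for $\mathbb Z_2$-synchronization.
\emph{The Annals of Statistics} 51, 519--546.

\item Celentano, M. and A.~Montanari (2021). CAD: Debiasing the Lasso with inaccurate
covariate model. arXiv:2107.14172.

\item Chen, X., W.~Liu, and Y.~Zhang (2019). Quantile regression under memory
constraint. \emph{The Annals of Statistics} 47, 3244--3273.

\item Clart\'e, L., A.~Vandenbroucque, G.~Dalle, B.~Loureiro, F.~Krzakala, and
L.~Zdeborov\'a (2024). Analysis of bootstrap and subsampling in high-dimensional
regularized regression. arXiv:2402.13622.

\item Efron, B. (1979). Bootstrap methods: Another look at the jackknife.
\emph{The Annals of Statistics} 7, 1--26.

\item El Karoui, N. and E.~Purdom (2018). Can we trust the bootstrap in
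high-dimensions? The case of linear models.
\emph{Journal of Machine Learning Research} 19(5), 1--66.

\item Gordon, Y. (1985). Some inequalities for Gaussian processes and applications.
\emph{Israel Journal of Mathematics} 50, 265--289.

\item Hoeffding, W. (1948). A class of statistics with asymptotically normal
distribution. \emph{The Annals of Mathematical Statistics} 19, 293--325.

\item Kleiner, A., A.~Talwalkar, P.~Sarkar, and M.~I. Jordan (2014). A scalable
bootstrap for massive data.
\emph{Journal of the Royal Statistical Society, Series B} 76, 795--816.

\item Koenker, R. and G.~Bassett (1978). Regression quantiles.
\emph{Econometrica} 46, 33--50.

\item Lam, H. (2022). A cheap bootstrap method for fast inference. arXiv:2202.00090.

\item Ledoux, M. and M.~Talagrand (1991). \emph{Probability in Banach Spaces}.
Berlin: Springer.

\item Ma, Y., C.~Leng, and H.~Wang (2023). Optimal subsampling bootstrap for massive
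data. arXiv:2302.07533.

\item Pan, X. and W.-X. Zhou (2021). Multiplier bootstrap for quantile regression:
Non-asymptotic theory under random design.
\emph{Information and Inference} 10, 813--861.

\item Politis, D.~N. and J.~P. Romano (1994). Large sample confidence regions based on
subsamples under minimal assumptions. \emph{The Annals of Statistics} 22, 2031--2050.

\item Rockafellar, R.~T. (1970). \emph{Convex Analysis}. Princeton University Press.

\item Sengupta, S., S.~Volgushev, and X.~Shao (2016). A subsampled double bootstrap for
massive data. \emph{Journal of the American Statistical Association} 111, 1222--1232.
arXiv:1508.01126.

\item Thrampoulidis, C., S.~Oymak, and B.~Hassibi (2015). Regularized linear
regression: A precise analysis of the estimation error.
\emph{Proceedings of the 28th Conference on Learning Theory}, 1683--1709.

\item Volgushev, S., S.-K. Chao, and G.~Cheng (2019). Distributed inference for
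quantile regression processes. \emph{The Annals of Statistics} 47, 1634--1662.

\end{list}

\end{document}
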